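# Stabilizing planar formations by maneuvering alone: zero Laplacian gain and the optimal convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complex-Laplacian-based maneuvering, a Laplacian with a large enough gain stabilizes a planar shape, and a set of motion parameters moves it. We determine when the Laplacian can be removed and replaced by a small periodic motion commanded to the whole team. We consider single integrators with a common clock, any reference shape with distinct positions, and any directed graph in which every agent has a neighbor. Convergence requires a rooted graph. On such a graph, we compare all the linear laws with time-varying complex weights that keep the shape invariant, at constant size and within given limits on its excursions and speeds. We prove that the supremum of their exponential convergence rates is a product $\kappa d$. The factor $\kappa$ depends only on the limits, and $d$ is the distance from the origin to a polygon determined by the graph and the shape. Every smaller rate is attained with constant motion parameters and zero Laplacian gain, and none of these laws converges globally if $d=0$. In particular, a directed ring stabilizes almost every shape through arbitrarily small motions, but not a regular polygon sensed along its perimeter.

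## 1 Introduction

Every relative position that a robot measures costs a sensor and a line of sight. It is therefore natural to ask how little sensing a team needs to keep a geometric pattern. The complex Laplacian [12] is an attractive tool for this task because it is linear, converges globally, and needs no common orientation. However, an agent needs two neighbors to have a nonzero row in such a Laplacian, and the graph must be *2-rooted*.

Garcia de Marina [9] showed how to move these formations by adding *motion parameters* to the weights. The closed loop has the form

$$\dot p=(-hKL+MB^T)\,p. \tag{1}$$

The term $KL$ stabilizes the shape, and $MB^T$ translates, rotates and scales it. The second term is treated as a perturbation, so the gain $h$ has to be large. Related designs cover directed graphs [8] and teams with leaders [5]. It is also observed in [9] that the motion term needs only one neighbor per agent.

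In this paper, we ask whether the motion term can do both jobs, that is, whether we can take $h=0$. We let the motion command vary in time, and we require that a team at the desired shape keeps it exactly. For shapes with distinct positions and rooted graphs in which every agent has a neighbor, one number $d\in[0,\infty]$ gives the answer.

- If $d>0$, an arbitrarily small periodic rigid motion stabilizes the shape globally with $h=0$. Every rate below $\kappa d$ is attained, where $\kappa>0$ depends only on the limits imposed on the motion (Theorem 7).
- Within the same limits, no shape-preserving linear law with complex weights has a rate above $\kappa d$, even with unbounded time-varying weights. If $d=0$, none converges globally (Theorem 8).

For a directed ring with edge vectors $z_i$, almost every shape has $d=|\sum_i 1/z_i|/(n-2)>0$. For a connected undirected graph, $d=\infty$. The price is that the agents must play the same command synchronously. As in [9], the final position, orientation and size depend on the initial condition.

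The mechanism is that translations and rotations do not commute. A closed loop of poses returns the desired shape to its place, but it does not return the errors to their initial values. The hatchet planimeter works by a similar effect [6]. Equalizing the decay of all the modes until only a trace matters is the idea behind vibrational control [14] and stabilization by noise [2]. Time-varying gains are also known to remove decentralized fixed modes [1] and to make formations controllable [4]. The difficulty here is that an agent with one neighbor has no free gain, since the invariance of the shape dictates its weight.

Pursuit with one neighbor per agent [7, 13] and consensus with coordinate coupling [16] produce patterns that keep traveling, circling or spiraling. Persistent motion relaxes rigidity in bearing-based control [17]. The recent laws in [3, 18] reach a prescribed shape on a tree without a common orientation, using $2(n-1)$ measurements and messages between neighbors. As applications, we use $n$ measurements and no messages to hover, to approximate the steady maneuvers of [9], and to bring a formation to rest.

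Section 2 gives the notation, and Section 3 describes the control laws. Section 4 defines $d$. Section 5 contains the design and the lower bound. We present the applications in Section 6 and conclude in Section 7.

## 2 Preliminaries

### 2.1 Notation and graph theory

We write $\iota$ for the imaginary unit, $\mathbf 1$ for the all-one vector, $e_i$ for the coordinate vectors, and $A[\mathcal C]$ for the principal submatrix of $A$ indexed by $\mathcal C$. The letter $C$ denotes positive constants independent of time.

The directed graph $\mathcal G$ has $n\ge3$ nodes and no self-loops. An edge $(i,j)$ means that agent $i$ measures the relative position of its *neighbor* $j\in\mathcal N_i$. **We assume throughout that every $\mathcal N_i$ is nonempty**, since otherwise the team cannot translate.

By *components* we mean strongly connected components. The graph is *rooted* if exactly one component has no outgoing edge. This component $\mathcal R$ is the *root*, and it has at least two agents.

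We call a component *fixed* if each of its agents has exactly one neighbor in $\mathcal G$, and *free* otherwise. A fixed component with two or more agents is a directed cycle without outgoing edges. Hence, in a rooted graph, a fixed component is either a single agent or the root.

### 2.2 Frameworks and desired shape

The configuration $p\in\mathbb C^n$ stacks the positions. The reference shape $p^*$ has its centroid at the origin, and **we assume throughout that its entries are pairwise distinct**. We set $D=\operatorname{diag}(p^*)$ and call $(\mathcal G,p^*)$ the framework. The desired shape and the space of shape errors are

$$\mathcal S=\operatorname{span}_{\mathbb C}\{\mathbf 1,p^*\},\qquad \mathbb V=\mathbb C^n/\mathcal S .$$

The norm of the class of $p$ in $\mathbb V$ is $\operatorname{dist}(p,\mathcal S)$. If agent $i$ has a single neighbor $j$, we write $z_i=p_j^*-p_i^*$.

### 2.3 Three classical results

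**(F1)** [10, Ch. III]. If a complex Lie algebra of matrices acts on a direct sum of irreducible subspaces, then it is the direct sum of its center and a semisimple ideal $\mathfrak s$, possibly zero. In particular, $[\mathfrak s,\mathfrak s]=\mathfrak s$.

**(F2)** [11, Chs. VI–VII]. A connected complex semisimple matrix group can be written as $\mathbb G=\mathbb K\exp(\mathfrak a)\mathbb K$, where $\mathbb K$ is a compact subgroup and $\mathfrak a$ is an abelian real subalgebra. Its Weyl group has representatives $w_1,\dots,w_q\in\mathbb K$ that normalize $\mathfrak a$, and it fixes no nonzero element of $\mathfrak a$. Hence $\sum_l w_lHw_l^{-1}=0$ for all $H\in\mathfrak a$.

**(F3)** (Chow–Rashevskii [15, Ch. 2]). Consider a smooth driftless control system on a connected manifold, whose vector fields and their iterated brackets span every tangent space. Then any two points are joined by a trajectory with piecewise constant inputs. The infimum of the $L^1$ norms of such inputs depends continuously on the two points.

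## 3 Agents' dynamics and shape-preserving laws

The agents are single integrators under the distributed law

$$\dot p_i=\sum_{j\in\mathcal N_i}a_{ij}(t)(p_j-p_i),\qquad\text{or}\qquad \dot p=A(t)p, \tag{2}$$

with piecewise continuous complex weights. The law is *shape-preserving* if $\mathcal S$ is invariant, that is, if

$$A(t)p^*=v(t)\mathbf 1+\lambda(t)p^* \tag{3}$$

for some *command* $(v,\lambda)$ with values in $\mathbb C^2$. This class contains (1), also with time-varying gains. The solution that starts at $p^*$ is $c(t)\mathbf 1+e^{\phi(t)}p^*$, where the *pose* $(c,\phi)$ satisfies

$$\dot c=e^{\phi}v,\qquad \dot\phi=\lambda,\qquad c(0)=\phi(0)=0 .$$

We call $\beta(t)=\int_0^tv$ the *stroke*. It is the displacement accumulated in the body frame. We measure convergence by

$$E(t)=\sup_{p(0)\notin\mathcal S}\frac{\operatorname{dist}(p(t),\mathcal S)}{\operatorname{dist}(p(0),\mathcal S)},$$

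which is the norm of the transition map on $\mathbb V$. A law *has rate* $\rho$ if $E(t)\le Ce^{-\rho t}$.

**Definition 1.** Fix limits $\varepsilon\in(0,\pi/2]$ and $\delta,\bar v,\bar\omega>0$. A command is *admissible* if $\lambda=\iota\omega$ is imaginary, so that $\phi=\iota\theta$ and the size is constant, and if at all times

$$|\theta|\le\varepsilon,\qquad |c|\le\delta,\qquad |v|\le\bar v,\qquad|\omega|\le\bar\omega .$$

A *loop* is an admissible command on an interval $[0,T]$ with $c(T)=\theta(T)=0$. We define $\kappa$ as the supremum of $|\beta(T)|/T$ over all loops.

Loops can be concatenated, and their strokes add. Multiplying $v$ by a unit complex number turns a loop into another loop and rotates its stroke.

**Lemma 2.** *We have*

$$\frac{\sin\varepsilon}{1/\bar v+\varepsilon/(\delta\bar\omega)}\le\kappa\le\min\{\bar v\sin\varepsilon,\ \delta\bar\omega\}. \tag{4}$$

*Moreover, every admissible command satisfies $|\beta(t)|\le\kappa t+C$.*

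*Proof.* Turn to $\theta=\varepsilon$ and perform the following cycle at full speed: move $c$ to $\iota\delta$, turn to $-\varepsilon$, move $c$ to $-\iota\delta$, turn to $\varepsilon$, and move $c$ back to $0$. The cycle lasts $4\delta/\bar v+4\varepsilon/\bar\omega$. Since $v=e^{-\iota\theta}\dot c$, its stroke is

$$2\iota\delta(e^{-\iota\varepsilon}-e^{\iota\varepsilon})=4\delta\sin\varepsilon. \tag{5}$$

Repeating it many times before turning back to $\theta=0$ gives the lower bound.

For any loop, $\int\dot c=0$ and integration by parts give

$$\beta(T)=\int_0^T(e^{-\iota\theta}-\cos\varepsilon)\,\dot c\,dt=\int_0^T\iota\omega e^{-\iota\theta}c\,dt .$$

The upper bounds follow because $|e^{-\iota\theta}-\cos\varepsilon|\le\sin\varepsilon$. Finally, an admissible command on $[0,t]$ can be closed into a loop in additional time at most $\delta/\bar v+\varepsilon/\bar\omega$, while changing the stroke by at most $\delta$. ∎

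The two sides of (4) differ by a factor of at most $1+\pi/2$. Both tend to $\bar v\sin\varepsilon$ as $\delta\bar\omega\to\infty$.

## 4 The closed loop without the Laplacian

*Motion matrices* are constant matrices $X,Y$ of the form (2) such that $Xp^*=\mathbf 1$ and $Yp^*=p^*$. Their weights are, up to sign, the motion parameters of [9] for a unit translation and a unit scaling. The rotation corresponds to $\iota Y$. With $h=0$, the closed loop (1) becomes

$$\dot p=\big(v(t)X+\lambda(t)Y\big)p. \tag{6}$$

An agent $i$ with a single neighbor $j$ has no choice. By (3), every shape-preserving law assigns it the action

$$\dot p_i=\frac{v+\lambda p_i^*}{z_i}\,(p_j-p_i). \tag{7}$$

Let $\mathcal G$ be rooted. Order its components as $\mathcal C_0=\mathcal R,\mathcal C_1,\dots$ so that the edges between components go to lower indices. For $l\ge1$, the vectors that vanish on $\mathcal C_0\cup\dots\cup\mathcal C_{l-1}$ form a subspace invariant under (2). This subspace meets $\mathcal S$ only at $0$, because $|\mathcal R|\ge2$.

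Therefore, every shape-preserving $A(t)$ is block triangular on $\mathbb V$, with one diagonal block per component:

- For $\mathcal C\ne\mathcal R$, the block is $A[\mathcal C]$.
- For the root, it is the map induced by $A[\mathcal R]$ on $\mathbb C^{\mathcal R}/\mathcal S_{\mathcal R}$, where $\mathcal S_{\mathcal R}$ is the restriction of $\mathcal S$ to $\mathcal R$.

Given $X$ and $Y$, we refine each block by a maximal chain of subspaces invariant under both. We call the successive quotients $W$ the *factors*. They are irreducible, meaning that they have no nonzero proper subspace invariant under both $X$ and $Y$. By the Jordan–Hölder theorem, they do not depend on the chain. We set

$$\tau_W=-\frac{\operatorname{tr}(X|W)}{\dim W}.$$

By (7), the factors of a fixed component depend only on the framework.

**Definition 3.** For a rooted graph, let $\mathcal T\subset\mathbb C$ be the set of the numbers $\tau_W$ over the factors of all the fixed components. We define

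$$d=\operatorname{dist}(0,\operatorname{conv}\mathcal T),$$

with $d=\infty$ if $\mathcal T$ is empty.

A fixed single agent contributes $1/z_i$ to $\mathcal T$, and a root with two agents contributes nothing. We will see in Proposition 10 that a fixed root with $m\ge3$ agents contributes, for almost every shape, the single number $\frac1{m-2}\sum_{i\in\mathcal R}1/z_i$.

## 5 Shape stabilization by maneuvering

### 5.1 Motion parameters design

We first show that the free components never obstruct convergence. The following lemma describes the invariant subspaces of a root.

**Lemma 4.** *Let $X\in\mathbb C^{m\times m}$ satisfy $X\mathbf 1=0$, with all its principal minors of order $m-1$ nonzero. Let $D$ be diagonal with distinct entries. Let $U\ni\mathbf 1$ be a subspace of dimension $k\ge2$ that is invariant under $X$ and $DX$. Then the restriction of $U$ to any $k$ coordinates is a bijection.*

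*Proof.* The kernel of $X$ is spanned by $\mathbf 1$. Its adjugate is $\mathbf 1y^T$, where $y^TX=0$ and the entries of $y$ are the given nonzero minors. Thus $U'=XU$ is a hyperplane of $U$, with $DU'\subseteq U$ and $y^TU'=0$. In particular, $U'$ contains no coordinate vector, and so it contains no nonzero $D$-invariant subspace.

Impose on $x\in U$ the successive conditions $x\in U'$, $Dx\in U'$, ..., $D^{k-2}x\in U'$. Each one is at most one linear equation, because the previous condition puts the vector in $U$. Hence some $x\neq0$ satisfies all $k-1$ of them.

The vectors $x,Dx,\dots,D^{k-1}x$ lie in $U$. They are independent, since a first dependence would give a nonzero $D$-invariant subspace of $U'$. Therefore $U=\{f(D)x:\deg f<k\}$. As $\mathbf 1\in U$, no entry of $x$ is zero, and polynomial interpolation gives the claim. ∎

**Lemma 5.** *Let $\mathcal C$ be a free component of a rooted graph, and let $\mathcal O\subset\mathbb C$ be open and nonempty. The rows of $X$ and $Y$ indexed by $\mathcal C$ can be chosen so that its block is a single factor $W$ with $\tau_W\in\mathcal O$.*

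*Proof.* The allowed rows of $X$ form an affine space. We use the fact that finitely many nonempty Zariski-open subsets of this space have a dense intersection.

Let $r\in\mathcal C$ have two neighbors $j,j'$, and define

$$\ell^Tx=\frac{x_j-x_r}{p_j^*-p_r^*}-\frac{x_{j'}-x_r}{p_{j'}^*-p_r^*}.$$

Then $\ell^T\mathcal S=0$ and $\ell_r\ne0$. Adding a multiple of $e_r\ell^T$ to $X$ is therefore allowed, and it moves the trace of the block to any value.

*Case $\mathcal C\ne\mathcal R$.* Suppose that every agent uses only the next agent on a shortest path out of $\mathcal C$. Then $X[\mathcal C]$ is triangular after reordering, with a nonzero diagonal. Hence, for a dense set of choices, $X[\mathcal C]$ is invertible and every edge leaving an agent of $\mathcal C$ has a nonzero weight. Take such a choice with $-\operatorname{tr}X[\mathcal C]/|\mathcal C|\in\mathcal O$, and use the rows of $DX$ for $Y$.

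A subspace invariant under $X[\mathcal C]$ and $Y[\mathcal C]$ is invariant under $Y[\mathcal C]X[\mathcal C]^{-1}=D[\mathcal C]$. It is then spanned by coordinate vectors. By strong connectivity, it contains all of them or none.

*Case $\mathcal C=\mathcal R$.* We restrict all the matrices to $\mathcal R$, which has $m\ge3$ agents. Shortest paths to any given agent show that each principal minor of $X$ of order $m-1$ is nonzero for some choice of $X$.

We claim that $Z=(D-aI)X$ is nonderogatory, that is, all its eigenspaces are lines, for some $a\in\mathbb C$ and some $X$. Let every agent use one neighbor $f(i)$, chosen so that the edges $(i,f(i))$ form a weakly connected graph. Choose $a$ so that the numbers

$$\sigma_i=\frac{a-p_i^*}{p_{f(i)}^*-p_i^*}$$

are nonzero and distinct. This is possible because they are affine functions of $a$ with distinct zeros. The equation $Zx=sx$ reads $x_{f(i)}=(1-s/\sigma_i)x_i$. Let $i_0$ be the index with $\sigma_{i_0}=s$, or any index if there is none. If $x_{i_0}=0$, then $x_i=0\Leftrightarrow x_{f(i)}=0$ for all $i$, so $x=0$. This proves the claim.

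Being nonderogatory is a Zariski-open condition. We can thus fix $a$ and $X$ such that $Z$ is nonderogatory and Lemma 4 applies. For $b\in\mathbb C$, consider the motion matrices

$$X_b=X+b\,e_r\ell^T,\qquad Y_b=Z+aX_b .$$

Their common invariant subspaces are among the finitely many invariant subspaces of $Z$.

Suppose that one of these subspaces, with $\mathcal S_{\mathcal R}\subsetneq U\subsetneq\mathbb C^m$, is invariant under $X_b$ for two values of $b$. Then it is invariant under $X$, $DX$ and $e_r\ell^T$, and its dimension satisfies $3\le k\le m-1$. Since $\ell$ has three nonzero entries, Lemma 4 gives $\ell^TU\ne0$. Hence $e_r\in U$. But $e_r$ vanishes at $m-1\ge k$ coordinates, which contradicts Lemma 4.

The block is therefore irreducible for all but finitely many $b$, and we can choose such a $b$ with $\tau_W\in\mathcal O$. ∎

### 5.2 Design of the periodic command

The stroke of a loop fixes the determinant of the transition map on each factor. Some modes in a factor may still grow while the determinant shrinks. We now equalize the modes, at a cost in time that is negligible for long loops.

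**Lemma 6.** *Fix a rooted graph, motion matrices $X,Y$, and the limits. There are an integer $q\ge1$ and a time $T_0$ with the following property. For every loop of duration $T$ and stroke $\beta$, there is a loop of duration at most $q(T+T_0)$ whose transition map under (6) acts on each factor $W$ as the scalar $e^{-q\beta\tau_W}$.*

*Proof. Step 1: splitting off the traces.* Let $\hat X,\hat Y$ be the maps induced on the direct sum of the factors. Apply (F1) to the complex Lie algebra that they generate, and write

$$\hat X=X_0+X_1,\qquad \hat Y=Y_0+Y_1,$$

where $X_0,Y_0$ are central and $X_1,Y_1$ generate $\mathfrak s$. By Schur's lemma, $X_0$ is a scalar on each $W$. This scalar is $-\tau_W$, because $X_1\in[\mathfrak s,\mathfrak s]$ has zero trace on $W$. The transition map on the sum of the factors is

$$e^{\beta(t)X_0+\iota\theta(t)Y_0}\,\Psi(t),\qquad \dot\Psi=(vX_1+\iota\omega Y_1)\Psi,\quad\Psi(0)=I. \tag{8}$$

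Here $\Psi$ evolves in the connected group $\mathbb G$ with Lie algebra $\mathfrak s$.

*Step 2: loops reach every pair $(\beta,\Psi)$.* The variables $(\beta,c,\theta)$ form a Lie group $\Gamma$ under

$$(\beta,c,\theta)(\beta',c',\theta')=(\beta+\beta',\,c+e^{\iota\theta}c',\,\theta+\theta').$$

The state $(\beta,c,\theta,\Psi^{-1})$ follows a left-invariant driftless system on $\Gamma\times\mathbb G$, with real inputs $\operatorname{Re}v$, $\operatorname{Im}v$ and $\omega$. Let $\mathfrak l\subseteq\operatorname{Lie}(\Gamma)\oplus\mathfrak s$ be the real Lie algebra generated by its three fields.

The algebra $\mathfrak l$ projects onto $\operatorname{Lie}(\Gamma)$. Indeed, the fields $(v,e^{\iota\theta}v,0)$ and $\partial_\theta$, together with their brackets $(0,\iota e^{\iota\theta}v,0)$, span it.

It also projects onto $\mathfrak s$. Since $\mathfrak s=[\mathfrak s,\mathfrak s]$, this algebra is spanned over $\mathbb C$ by the iterated brackets of $X_1,Y_1$ of length at least two. Each nonzero one contains $X_1$. Replacing every $Y_1$ by $\iota Y_1$ and one $X_1$ by $vX_1$, with $v\in\mathbb C$, produces all its complex multiples.

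The second derived algebra of $\operatorname{Lie}(\Gamma)$ is zero, and that of $\mathfrak s$ is $\mathfrak s$. So the second derived algebra of $\mathfrak l$ is $0\oplus\mathfrak s$, and hence $\mathfrak l=\operatorname{Lie}(\Gamma)\oplus\mathfrak s$.

Apply (F3) on the connected open set where $|c|<\delta$ and $|\theta|<\varepsilon$, and rescale time to meet the speed limits. Every pair $(\beta,\Psi)\in\mathbb C\times\mathbb G$ is then produced by a loop. By compactness, the pairs $(0,k)$ with $k\in\mathbb K$ are produced within a common time, which we call $T_0/2$.

*Step 3: averaging.* By (F2), the given loop has $\Psi=k_1e^Hk_2$ with $k_1,k_2\in\mathbb K$ and $H\in\mathfrak a$. For each $l=1,\dots,q$, run a loop that produces $(0,k_2^{-1}w_l^{-1})$, then the given loop, and then a loop that produces $(0,w_lk_1^{-1})$. These three loops together produce $(\beta,\exp(w_lHw_l^{-1}))$.

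Since $\mathfrak a$ is abelian, the whole sequence has stroke $q\beta$ and

$$\Psi=\exp\Big(\sum_lw_lHw_l^{-1}\Big)=I.$$

The claim follows from (8). ∎

We can now state the first half of the main result.

**Theorem 7.** *Let $\mathcal G$ be rooted and let $0<\rho<\kappa d$. There are motion matrices and a periodic admissible command such that the law (6) has rate $\rho$. Moreover, every solution satisfies*

$$p(t)=c_1\mathbf 1+c_2\big(c(t)\mathbf 1+e^{\iota\theta(t)}p^*\big)+O(e^{-\rho t}),$$

*where $c_1,c_2$ depend linearly on $p(0)$, and $c_2\ne0$ outside a complex hyperplane.*

*Proof.* Choose $d'$ with $\rho/\kappa<d'<d$. By convex separation, there is a unit complex number $\xi$ such that $\operatorname{Re}(\xi\tau)>d'$ for all $\tau\in\mathcal T$. By Lemma 5, we can choose $X,Y$ so that

$$\operatorname{Re}(\xi\tau_W)>d'\quad\text{for every factor }W. \tag{9}$$

Take a loop with $d'|\beta|/T>\rho$, and rotate it so that $\beta=\xi|\beta|$. After repeating it enough times, we have $d'|\beta|/(T+T_0)>\rho$. Lemma 6 then gives a loop of duration $T'\le q(T+T_0)$ whose transition map on $\mathbb V$ has spectral radius less than $e^{-qd'|\beta|}<e^{-\rho T'}$.

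The transition map of this loop on $\mathbb C^n$ is the identity on $\mathcal S$. Hence $\mathcal S$ has an invariant complement on which the spectral radius is less than $e^{-\rho T'}$. Repeat the loop periodically, and let $c_1\mathbf 1+c_2p^*$ be the projection of $p(0)$ onto $\mathcal S$ along that complement. Both estimates follow. The functional $c_2$ is nonzero because it equals $1$ at $p^*$. ∎

We call a loop *contracting* if its transition map on $\mathbb V$ has spectral radius less than one. Once $X,Y$ satisfy (9), Lemmas 2 and 6 provide contracting loops for all limits, however small.

The constants in Theorem 7 may be large. If $\mathbb V$ is a single factor $W$ with $\tau_W\ne0$, we can trade speed for a small overshoot. By Step 2 and (F3), there are loops with $\Psi=I$ and $\beta=\alpha/\tau_W$ whose $L^1$ norms tend to zero with $\alpha>0$. Their transition maps stay close to the identity and end at $e^{-\alpha}I$ on $\mathbb V$. Thus, for every $\eta>0$, some periodic admissible command gives $E(t)\le(1+\eta)e^{-\rho t}$ for some $\rho>0$.

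### 5.3 A lower bound for the shape error

The next result applies to every shape-preserving law (2). In particular, restoring the Laplacian with any gain cannot beat it.

**Theorem 8.** *Consider any shape-preserving law (2).*

1. *If $\mathcal G$ is not rooted, then $\inf_tE(t)>0$.*
2. *If $\mathcal G$ is rooted and $d<\infty$, then there is a constant $C_0$, depending only on the framework, such that*
$$E(t)\ge\exp\big(-d\,|\beta(t)|-C_0|\phi(t)|\big). \tag{10}$$
*In particular, an admissible command gives $E(t)\ge C^{-1}e^{-\kappa dt}$. If $d=0$ and $\phi$ is bounded, then $\inf_tE(t)>0$, whatever the path and the speed of the centroid.*

*Proof.* In the first case, two components have no outgoing edges, and each has at least two agents. Place all the agents of one at $0$ and all those of the other at $1$. None of them ever moves. An element of $\mathcal S$ with two equal entries is constant, so the distance to $\mathcal S$ is bounded away from zero.

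In the second case, let $W$ be a factor of a fixed component. By (7), $W$ is a quotient of two subspaces of $\mathbb V$ that are invariant under every $A(t)$, and $A(t)$ acts on it as $vX+\lambda Y$. The transition map $\Phi_W$ on $W$ has norm at most $E(t)$. Liouville's formula then gives

$$\log E(t)\ge\frac{\log|\det\Phi_W(t)|}{\dim W}=-\operatorname{Re}\big(\tau_W\beta(t)\big)+\frac{\operatorname{Re}\big(\phi(t)\operatorname{tr}(Y|W)\big)}{\dim W}.$$

Hence $\log E\ge-\operatorname{Re}(\tau\beta)-C_0|\phi|$ for all $\tau\in\mathcal T$, and by averaging for all $\tau\in\operatorname{conv}\mathcal T$. Taking the point with $|\tau|=d$ gives (10). The remaining claims follow from (10) and Lemma 2. ∎

Theorems 7 and 8 together settle the problem. **A shape-preserving law with an admissible command can make $\mathcal S$ globally attractive if and only if $\mathcal G$ is rooted and $d>0$. In that case, the supremum of the rates is $\kappa d$, with or without the Laplacian.**

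**Algorithm 9.** The design proceeds as follows.

1. Compute $\mathcal T$, and find a unit $\xi$ such that $\operatorname{Re}(\xi\tau)>\rho/\kappa$ on $\mathcal T$.
2. Use (7) in the fixed components and Lemma 5 in the free ones, so that (9) holds.
3. Choose a loop with its stroke along $\xi$ and with $|\beta|/T$ close to $\kappa$, and repeat it many times.
4. Insert the corrections of Lemma 6, and play the result periodically.

The corrections come from the existence result (F3), and we give no closed formula for them. They are unnecessary if all the factors have dimension one.

## 6 Applications, examples and comparisons

*The directed ring.* Let agent $i$ measure only agent $i+1$, with indices modulo $n$, and define

$$\bar\tau=\frac1{n-2}\sum_{i=1}^n\frac1{z_i},\qquad \psi_k(i)=\sum_{j=1}^{k-1}\frac{p_i^*-p_{i-j}^*}{z_{i-j}} .$$

**Proposition 10.** *On the directed ring, $d\le|\bar\tau|$. Suppose that there is no $k\in\{3,\dots,n-1\}$ for which $\psi_k(i)$ is a complex affine function of $p_i^*$. Then $\mathbb V$ is a single factor and $d=|\bar\tau|$. Outside a proper algebraic set of shapes, this hypothesis holds and $\bar\tau\ne0$.*

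*Proof.* We have $\operatorname{tr}X=-\sum_i1/z_i$ and $\operatorname{tr}(X|\mathcal S)=0$. So $\bar\tau$ is the average of the $\tau_W$ weighted by the dimensions, which gives $d\le|\bar\tau|$.

Let $U\supset\mathcal S$ be invariant under $X$ and $Y=DX$, with dimension $k\in\{3,\dots,n-1\}$. Lemma 4 applies, since deleting one agent makes $X$ triangular with a nonzero diagonal. The matrix $Z_i=Y-p_i^*X$ has a zero $i$-th row. For the window $J=\{i-k+1,\dots,i\}$, we therefore have $(Z_ix)_J=Z_i[J]x_J$ for all $x$. The restriction to $J$ is a bijection on $U$, so

$$\psi_k(i)=\operatorname{tr}Z_i[J]=\operatorname{tr}(Y|U)-p_i^*\operatorname{tr}(X|U).$$

This is affine in $p_i^*$, which proves the second claim.

For the last claim, let $p_3^*\to p_2^*$ while the other points stay fixed and distinct. We may ignore the centroid, since all the conditions are invariant under translations. Then $\bar\tau\to\infty$. For $3\le k\le n-1$, the values $\psi_k(1)$ and $\psi_k(2)$ stay bounded, while $\psi_k(4)\to\infty$. Thus $\bar\tau$ and the determinants with rows $(1,p_i^*,\psi_k(i))$, $i\in\{1,2,4\}$, are nonzero rational functions of the shape. ∎

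Almost every shape can therefore hover on a ring, where the only complex Laplacian that annihilates $p^*$ is zero. In contrast, a regular polygon sensed along its perimeter has $\bar\tau=0$. No shape-preserving law (2) stabilizes it with $\phi$ bounded. This agrees with linear cyclic pursuit, in which the polygon appears while the team keeps spinning or changing its size.

The order of the ring matters. Take the unit square and visit its corners in the order $0,\,1,\,\iota,\,1+\iota$, up to a translation. Then $z=(1,\,\iota-1,\,1,\,-1-\iota)$ and $\bar\tau=1/2$. We have $\psi_3(i)=2+z_{i-1}/z_{i-2}$, so

$$p_1^*+p_4^*-p_2^*-p_3^*=0,\qquad \psi_3(1)+\psi_3(4)-\psi_3(2)-\psi_3(3)=-3\iota .$$

Hence $\psi_3$ is not affine. The optimal rate is $\kappa/2$ on this crossed ring, whereas no law in our class can make the same square hover and converge on its perimeter ring.

*Every shape with $n$ measurements.* Let every agent have one neighbor, and let the root be a pair. Then all the factors have dimension one, and $d>0$ exactly when the vectors $z_i$ of the other agents lie in an open half-plane through the origin. The loop with stroke (5), rotated by $\xi$, needs no corrections. Its multipliers on $\mathbb V$ are

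$$\exp\left(-\frac{4\xi\delta\sin\varepsilon}{z_i}\right),\qquad i\notin\mathcal R .$$

Every shape admits such a graph. Choose a direction $\xi$ on which the agents have distinct projections, and number them in increasing order. Let each agent measure the next one, and let agent $n$ measure agent $n-1$. Compared with [3, 18], this design uses $n$ measurements instead of $2(n-1)$ and exchanges no messages. Those laws, on the other hand, also fix the size and need no common clock.

*Undirected graphs.* A strongly connected graph other than a directed ring is a single free component, so $d=\infty$. In particular, on every connected undirected graph, every shape with distinct positions can be stabilized at any rate by arbitrarily small and slow motions. The motion parameters may have to be large.

*Traveling, enclosing and shaped consensus.* The steady maneuvers of [9] correspond to constant commands. To compare maneuvers, we identify the pose with the similarity $g(t):x\mapsto c(t)+e^{\phi(t)}x$.

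**Corollary 11.** *Let $\mathcal G$ be rooted with $d>0$, and let $X,Y$ satisfy (9). Let $g_0(t)$ be the pose under a constant command $(v_0,\lambda_0)$, and let $\rho>0$. There is a bounded periodic command, not subject to the limits, that keeps $g_0(t)^{-1}\circ g(t)$ in any prescribed neighborhood of the identity. Under this command, every solution of (6) approaches a solution in $\mathcal S$ as $O(e^{-\rho t})$.*

*Proof.* In each period $T$, apply $(2v_0,2\lambda_0)$ during the first half. During the second half, play $N$ accelerated copies of a contracting loop. Then $g(T)=g_0(T)$, so $g_0^{-1}\circ g$ is periodic. It is close to the identity, uniformly in $N$, if $T$ and the excursions of the loop are small.

As $N\to\infty$, the transition map over one period tends to zero on $\mathbb V$. Its eigenvalues on $\mathcal S$ remain $1$ and $e^{\lambda_0T}$. For large $N$, we conclude as in Theorem 7. ∎

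*Coming to rest.* The motion can also fade away, so that a directed ring reaches a static formation for almost every shape.

**Corollary 12.** *Let $\mathcal G$ be rooted with $d>0$, and let $X,Y$ satisfy (9). There is an admissible command, tending to zero together with its pose, under which the transition matrix of (6) converges to a projection onto $\mathcal S$. If $d<\infty$, no shape-preserving law with an admissible command and $\theta(t)\to0$ converges exponentially.*

*Proof.* For each $k\ge1$, take a contracting loop for the four limits divided by $k$. The transition matrices of its periodic repetition are bounded by some $C_k$. Stage $k$ starts at time $t_k$ and repeats this loop until $C_{k+1}E(t_{k+1})\le2^{-k}$.

Let $s_k$ be the orthogonal projection of $p(t_k)$ onto $\mathcal S$. During stage $k$, the remainder $p(t_k)-s_k$ contributes $O(2^{-k})$ to $p(t)$. The part $s_k$ moves by $O(\|s_k\|/k)$ and returns to its initial value at the end of the stage. Hence $\|s_{k+1}-s_k\|=O(2^{-k})$, and $p(t)$ converges to $\lim s_k\in\mathcal S$. The limit is linear in $p(0)$ and equals $p(0)$ if $p(0)\in\mathcal S$.

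If $\theta\to0$, then $\beta(t)=c(t)+\int_0^t(1-e^{\iota\theta})v=o(t)$. Thus (10) gives $E(t)\ge e^{-o(t)}$. ∎

## 7 Conclusions

We have shown that the motion parameters of the complex-Laplacian technique can stabilize a shape without the Laplacian, provided that the team follows a common time-varying command. For shapes with distinct positions and graphs in which every agent has a neighbor, hovering with global convergence is possible exactly when the graph is rooted and $d>0$. The supremum of the rates over all shape-preserving linear laws with complex weights is then $\kappa d$. Explicit corrections for long rings, and the robustness to clock offsets between the agents, remain open.
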